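# Finding Many Dense Subgraphs with Sparse Cuts: A Conditionally Tight Trade-off

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Miyauchi and Kakimura measure a community by its density minus $\alpha$ times its average cut. Summed over a partition, this measure is half the modularity density when $\alpha=1/2$, and they gave a $\frac{2}{3k}$-approximation algorithm for that case when at most $k$ clusters are allowed. In this study, we ask how far such a guarantee can be improved if the output pays a cut penalty $\beta\in[0,\alpha]$, while the optimum still pays $\alpha$. For every fixed $\alpha>0$, we give a randomized polynomial-time algorithm and a lower bound that match up to a factor depending only on $\alpha$, simultaneously for all $k$ and $\beta$. The lower bound assumes the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and it holds for unweighted graphs and fixed $k$. Under these assumptions, the best ratio for the modularity density is
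$$\Theta\left(\frac{\min\{(k\ln k)^{2/3},\ \beta^{-2}\}}{k}\right).$$
Thus a small enough penalty improves the ratio from order $1/k$ to order $(\ln^2k/k)^{1/3}$, and removing the penalty altogether improves it no further.

**KEYWORDS:** Graphs; community detection; modularity density; approximation algorithms; hardness of approximation; small-set expansion

## 1 INTRODUCTION

A community in a graph is expected to contain many edges and to send few edges outside. A standard way to find communities is to express these requirements as a quality function and optimize it. It is then important to know which requirement makes the optimization difficult, and what is gained by weakening it.

Let $G=(V,E,w)$ be a simple undirected graph with positive edge weights, $n=|V|$, and $E\ne\emptyset$. For nonempty $S\subseteq V$, let $w_{\rm in}[S]$ and $w_{\rm cut}[S]$ be the total weights of the edges inside $S$ and leaving $S$, respectively. Miyauchi and Kakimura [18] introduced the quality function
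$$f_\alpha(S)=\frac{w_{\rm in}[S]-\alpha\cdot w_{\rm cut}[S]}{|S|}\qquad(\alpha\ge0)$$
and showed that it can be maximized in polynomial time. For a partition $\mathcal C$ of $V$, we write
$$D_\alpha(\mathcal C)=\sum_{C\in\mathcal C}f_\alpha(C).$$
The *modularity density* of Li et al. [16] is $2D_{1/2}$. By repeatedly extracting a maximizer of $f_{1/2}$, Miyauchi and Kakimura obtained a $\frac2{3k}$-approximation for maximizing it over partitions with at most $k$ clusters.

This guarantee accounts for only one community, and lowering the penalty does not help the extraction method. For example, take $k$ cliques of size $d+1$, delete one edge from each, and link them in a ring to form a $d$-regular graph. For every $\beta\geq0$, the unique maximizer of $f_\beta$ is $V$. Extraction therefore stops with value $d/2$, whereas the cliques have total value about $kd/2$ for large $d$.

The penalty is, however, a modeling parameter, and a user may accept larger cuts in exchange for more communities. It is natural to ask what other algorithms can make of this freedom.

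### 1.1 Our Contribution

Let $\mathrm{OPT}_\alpha$ be the maximum of $D_\alpha$ over the partitions of $V$ with at most $k$ clusters. We study the following problem for fixed $\alpha>0$.

**Problem 1** (Global community detection with relaxed penalty). *Given $G$, an integer $k$ with $2\le k\le n$, and $\beta\in[0,\alpha]$, find a partition $\mathcal C$ with $|\mathcal C|\le k$ for which $D_\beta(\mathcal C)/\mathrm{OPT}_\alpha$ is as large as possible.*

An algorithm has *ratio* $\rho$ if $\mathbb E[D_\beta(\mathcal C)]\ge\rho\cdot\mathrm{OPT}_\alpha$ on every graph. Define
$$\rho_\alpha(k,\beta)=\frac1k\min\left\{k^{\frac{4\alpha}{1+4\alpha}}(\ln k)^{\frac{1+2\alpha}{1+4\alpha}},\ \ \beta^{-4\alpha}\ln^{1-2\alpha}\!\left(e+\frac1\beta\right)\right\},$$
where the second term is $\infty$ if $\beta=0$. Our results are the following, and we comment on each below.

- (i) We design a randomized polynomial-time algorithm with ratio $\Omega(\rho_\alpha(k,\beta))$ (Theorem 1).
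- (ii) We reduce small-set expansion to distinguishing graphs with $k$ small communities from graphs in which no set retains noticeably more edges than a Gaussian half-space does (Theorem 2).
- (iii) Assuming the Small-Set Expansion Hypothesis (SSEH) and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we show that every polynomial-time algorithm has ratio $O(\rho_\alpha(k,\beta))$, for each fixed $k$ and $\beta$ (Theorem 3).

The hidden constants depend only on $\alpha$. Table 1 shows the case of the modularity density.

**Table 1: Best ratio for $\alpha=1/2$. Optimality is under the assumptions in (iii).**

| Penalty paid by the output | Extraction method of [18] | Best ratio |
|---|---|---|
| $\beta=\Theta(1)$ | $\Theta(1/k)$ | $\Theta(1/k)$ |
| $(k\ln k)^{-1/3}\le\beta\le1/2$ | $\Theta(1/k)$ | $\Theta(1/(\beta^2k))$ |
| $0\le\beta\le(k\ln k)^{-1/3}$ | $\Theta(1/k)$ | $\Theta((\ln^2k/k)^{1/3})$ |

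(i) The algorithm rounds a semidefinite program (SDP). The clusters may have very different sizes, and each is normalized by its own size. We handle all size scales together without losing a factor of $\log n$.

(ii) The reduction has the same correlation parameter in the YES and NO cases. A loss in this parameter would change the exponent of $k$ in the lower bound. The proof uses a martingale and needs no invariance principle.

(iii) The lower bound matches (i), including the logarithmic factors. It also explains the two terms of $\rho_\alpha$: on the hard graphs, the number of profitable clusters that can be found is limited either by $k$ or by the penalty $\beta$.

### 1.2 Related Work

The closest work is [18]. We know of no published improvement on its ratio, and of no earlier study of Problem 1 with $\beta<\alpha$. Sukeda et al. [21] proved that modularity density maximization is NP-hard when at least two clusters are required. Izunaga et al. [12] proposed the SDP that we use, as a tool for computing upper bounds.

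Without the cut term, Huang and Kahng [11] gave a $1/k$-approximation; see also [2, 7] on finding several dense subgraphs. If, in addition, the number of clusters is unrestricted, constant ratios are known [1, 15]. Our results concern $\alpha>0$ only.

Rounding with Gaussian thresholds goes back to Karger et al. [13], and our use of it is modeled on the algorithms for unique games in [4, 5]. The exponent $1/(1+4\alpha)$ is the noise-stability exponent that also governs unique games [4, 14].

SSEH is due to Raghavendra and Steurer [19], and Manurangsi [17] applied it to dense subgraphs with a size constraint. Our reduction takes randomly permuted tuples from [19], and the resampling of coordinates from Raghavendra et al. [20]. The closest result to Theorem 2 is [20, Theorem 3.5]. Its YES case is a partition into sets of expansion $\varepsilon+o(\varepsilon)$, and its NO case is Gaussian with correlation $1-\varepsilon/2$. Theorem 2 removes this factor of two and covers all correlations in $(0,1)$, although its sets cover only a small part of the graph. Ghoshal and Lee [9] gave a general SSEH reduction for problems with one cardinality constraint, which loses a squared logarithmic factor. Our martingale argument follows the idea of Eldan's proof [8] of Borell's inequality [3]; see also De et al. [6].

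## 2 COMMUNITY DETECTION WITH RELAXED PENALTY

Throughout the paper, $\lesssim$, $\gtrsim$, and $\asymp$ hide positive constants depending only on $\alpha$. We first record the guarantee of a single extraction, which is proved in [18] for $\beta=1/2$.

**Proposition 1.** *Let $S^*$ maximize $f_\beta$, and put $\lambda=f_\beta(S^*)$. Let $\mathcal C_0=\{S^*,V\setminus S^*\}$, or $\mathcal C_0=\{V\}$ if $S^*=V$. Then*
$$D_\beta(\mathcal C_0)\ge\frac{\lambda}{1+\beta}\ge\frac{\mathrm{OPT}_\alpha}{(1+\beta)k}.$$

PROOF. The second inequality follows from $f_\alpha\le f_\beta$. For the first, we may assume $S^*\neq V$. We have
$$\lambda n\ge w_{\rm in}[V]\ge w_{\rm in}[S^*]+w_{\rm cut}[S^*]=\lambda|S^*|+(1+\beta)w_{\rm cut}[S^*].$$
Hence $f_\beta(V\setminus S^*)\ge-\beta\lambda/(1+\beta)$, and adding $\lambda$ gives the claim. $\square$

We next introduce the parameters shared by the algorithm and the lower bound. Put
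$$p=\frac{2\alpha}{1+2\alpha},\qquad\theta=\frac{1-p}{1+p}=\frac1{1+4\alpha}.$$
In a regular graph, $f_\alpha(S)>0$ exactly when the vertices of $S$ keep more than a $p$ fraction of their total degree inside $S$. For $\ell\ge2$, define the decreasing function $q$ and the increasing function $\gamma$ by
$$q(\ell)=\ell^{-\theta}(\ln\ell)^{-(1-\theta)/2},\qquad\gamma(\ell)=\ell\,q(\ell)\ln\ell.$$
Both change by a bounded factor when $\ell$ does. Moreover, $\ell q(\ell)\ge1$, and $q(K\ell)\le K^{-\theta}q(\ell)$ for $K\ge1$. Let
$$L_\beta=\max\left\{2,\ \beta^{-(1+4\alpha)}\ln^{-2\alpha}(e+1/\beta)\right\},\qquad L=\min\{k,L_\beta\},$$
with $L_0=\infty$. For $\beta>0$, we have $\ln L_\beta\asymp\ln(e+1/\beta)$, and hence $q(L_\beta)\asymp\beta$. It follows that
$$\rho_\alpha(k,\beta)\asymp\frac{\gamma(L)}k,\qquad q(L)\gtrsim\beta,\qquad\text{and}\qquad q(L)\asymp\beta\ \text{ if }L<k.\tag1$$

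Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. We use the standard estimate $\Phi(-s)\asymp s^{-1}e^{-s^2/2}$ for $s\ge1$. Given $\ell$, define $t$ by $\Phi(-t)=1/\ell$. Fix a constant $\ell_{\min}\ge4$ such that $\ell\ge\ell_{\min}$ implies $t\ge3$ and $t^{-2}\le\min\{p,1-p\}/2$. For such $\ell$,
$$\ell\asymp te^{t^2/2},\qquad t^2\asymp\ln\ell,\qquad\ell\,t^{-2}e^{-t^2/(1+p)}\asymp q(\ell).\tag2$$

## 3 APPROXIMATION ALGORITHM

In this section, we present and analyze our algorithm for Problem 1.

### 3.1 SDP-Based Algorithm

We use the following relaxation (cf. [12]):
$$\begin{aligned}\text{SDP: max. }&\sum_{\{u,v\}\in E}w_{uv}\big((1+2\alpha)X_{uv}-\alpha(X_{uu}+X_{vv})\big)\\ \text{s.t. }&X\succeq0,\qquad X_{uv}\ge0\quad(\forall u,v\in V),\\&\sum_{v\in V}X_{uv}=1\quad(\forall u\in V),\qquad\operatorname{tr}X\le k.\end{aligned}$$
A partition $\mathcal C$ with $|\mathcal C|\le k$ gives the feasible matrix $\sum_{C\in\mathcal C}\mathbf 1_C\mathbf 1_C^\top/|C|$, whose objective value is $D_\alpha(\mathcal C)$. We only need a feasible $X$ of value at least $\mathrm{OPT}_\alpha/2$. As is customary, we ignore the finite precision of the factorization of $X$ and of Gaussian sampling.

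Put $y_u=X_{uu}$, which is positive because row $u$ is nonzero. Choose unit vectors $z_u\in\mathbb R^n$ with
$$\langle z_u,z_v\rangle=c_{uv}:=\frac{X_{uv}}{\sqrt{y_uy_v}}\in[0,1].$$

We regard $1/y_u$ as the size of the cluster of $u$, and group the vertices by this quantity. Let $B=(16/p^2)^2$, and draw $\tau$ uniformly from $[0,1)$. For $j\in\mathbb Z$, define
$$s_j=B^{j+\tau},\qquad V_j=\{u\in V\mid s_j\le1/y_u<Bs_j\}.$$
The trace constraint and the row constraints give, respectively,
$$\sum_j\frac{|V_j|}{s_j}\le Bk\qquad\text{and}\qquad\sum_{x\in V_j}c_{ux}\le Bs_j\quad(\forall u\in V_j).\tag3$$

Algorithm 1 describes the procedure. The constant $K_0\ge1$ is fixed in Lemma 2.

> **Algorithm 1: SDP-based algorithm**
>
> **Input:** $G=(V,E,w)$, $k$, and $\beta$. **Output:** a partition of $V$.
>
> 1. Compute $\mathcal C_0$ by the exact algorithm of [18]. Set $\ell\leftarrow\lfloor L/K_0\rfloor$. If $\ell<\ell_{\min}$, **return** $\mathcal C_0$.
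> 2. Solve SDP and form the classes $V_j$.
> 3. Draw independent standard Gaussian vectors $g_1,\dots,g_\ell$. Set $A_i\leftarrow\{u\mid\langle g_i,z_u\rangle\ge t\}$ and $S_{ij}\leftarrow(V_j\cap A_i)\setminus\bigcup_{i'<i}A_{i'}$.
> 4. Among the nonempty sets $S_{ij}$ with $f_{2\beta}(S_{ij})>0$, select the $\ell$ with the largest values of $f_{2\beta}$, or all of them if there are fewer.
> 5. Discard a selected set of maximum cardinality, if any. Let $\mathcal C_1$ consist of the other selected sets and one cluster containing all remaining vertices.
> 6. **return** whichever of $\mathcal C_0$ and $\mathcal C_1$ has the larger $D_\beta$.

The algorithm runs in polynomial time, and $|\mathcal C_1|\le\ell\le k$.

### 3.2 Analysis

Assume that $\ell\ge\ell_{\min}$. The first lemma bounds from below the probability that two vertices are captured together in a set that is not too large.

**Lemma 1.** *There is a constant $K_1\ge B$, depending only on $\alpha$, with the following property. Put $b_j=K_1ks_j/\ell$. For every $\tau$, every $i$, and all $u,v\in V_j$,*
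$$\Pr\big[u,v\in A_i\text{ and }|V_j\cap A_i|\le b_j\big]\gtrsim t^{-2}e^{-t^2/(1+c_{uv})}.$$

PROOF. Write $z_u=ae_1+a'e_2$ and $z_v=ae_1-a'e_2$, where $e_1,e_2$ are orthonormal and
$$a=\sqrt{(1+c_{uv})/2}\ \ge\ a'=\sqrt{(1-c_{uv})/2}.$$
Let $\xi_1=\langle g_i,e_1\rangle$ and $\xi_2=\langle g_i,e_2\rangle$. Consider the event
$$\mathcal E=\left\{\frac ta+\frac2t\le\xi_1\le\frac ta+\frac3t,\quad|\xi_2|\le\frac1t\right\}.$$
On $\mathcal E$, we have $u,v\in A_i$ and $\xi_1\le2t$. Moreover,
$$\Pr[\mathcal E]\gtrsim t^{-2}e^{-t^2/(2a^2)}=t^{-2}e^{-t^2/(1+c_{uv})}.$$

Fix $x\in V_j$ and put $\sigma=c_{ux}+c_{vx}$, so that $0\le\langle z_x,e_1\rangle\le\sigma$. Given any values of $\xi_1,\xi_2$ in $\mathcal E$, the variable $\langle g_i,z_x\rangle$ is normal with mean at most $2t\sigma+1/t$ and variance at most $1$. If $\sigma\le1/4$, then $x\in A_i$ with conditional probability at most $\Phi(-t+1/t+2t\sigma)$. The argument of $\Phi$ is negative for $\sigma\in[0,1/4]$, so this bound is convex in $\sigma$ on that interval. Therefore
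$$\Pr[x\in A_i\mid\mathcal E]\le\Phi(-t+1/t)+4\sigma\lesssim\frac1\ell+c_{ux}+c_{vx}.$$
This also holds trivially for $\sigma>1/4$. Summing over $x$ and using (3) and $\ell\le k$, we obtain
$$\mathbb E\big[|V_j\cap A_i|\ \big|\ \mathcal E\big]\lesssim\frac{|V_j|}\ell+s_j\lesssim\frac{ks_j}\ell.$$
For sufficiently large $K_1$, Markov's inequality shows that $|V_j\cap A_i|\le b_j$ with conditional probability at least $1/2$. $\square$

We now replace the random denominators $|S_{ij}|$ by $b_j$. Define
$$Y=\sum_{i,j:\ |S_{ij}|\le b_j}\frac{w_{\rm in}[S_{ij}]-2\beta\cdot w_{\rm cut}[S_{ij}]}{b_j}.$$

**Lemma 2.** *If $K_0$ is a sufficiently large constant, then $\mathbb E[Y]\gtrsim\frac{\gamma(\ell)}k\cdot\mathrm{OPT}_\alpha$.*

PROOF. For an edge $\{u,v\}$, put
$$r_{uv}=\frac{2X_{uv}}{y_u+y_v}\le c_{uv},\qquad\chi_{uv}=t^2(r_{uv}-p).$$
The objective value of $X$ equals
$$\left(\tfrac12+\alpha\right)t^{-2}\sum_{\{u,v\}\in E}w_{uv}(y_u+y_v)\chi_{uv}.\tag4$$
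We estimate the coefficient of $w_{uv}$ in $\mathbb E[Y]$.

Each vertex belongs to at most one set $S_{ij}$, and $1/b_j\le\ell y_u/k$ for $u\in V_j$. Hence the cut terms subtract at most $2\beta(\ell/k)(y_u+y_v)$ from the coefficient.

Next consider the internal terms, and suppose that $\chi_{uv}\ge-1$. Then
$$\frac p2\le r_{uv}\le\frac{2\sqrt{y_uy_v}}{y_u+y_v},$$
so $y_u$ and $y_v$ are within a factor of $16/p^2=\sqrt B$ of each other. With probability at least $1/2$ over $\tau$, they lie in the same class $V_j$, and then $1/b_j\gtrsim(\ell/k)(y_u+y_v)$.

For each $i$, both vertices avoid $A_1,\dots,A_{i-1}$ with probability at least $(1-2/\ell)^\ell\ge1/16$, independently of $g_i$. We apply Lemma 1, sum over $i$, and use (2) and $r_{uv}\le c_{uv}$. The internal terms thus contribute at least a constant times
$$\frac\ell k(y_u+y_v)\,q(\ell)\exp\left(\frac{\chi_{uv}}{(1+p)(1+r_{uv})}\right).$$
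The exponential is at least $e^{\chi_{uv}/4}$ if $\chi_{uv}\ge0$, and at least $e^{-1}$ otherwise. In both cases it is at least $(2+\chi_{uv})/6$. Consequently, the internal terms contribute at least
$$\kappa\,\frac\ell k(y_u+y_v)\,q(\ell)(2+\chi_{uv})$$
for a constant $\kappa>0$ that does not depend on $K_0$.

By (1), we have $q(\ell)\ge K_0^\theta q(L)\gtrsim K_0^\theta\beta$. Choose $K_0$ so that $2\beta\le\kappa q(\ell)$. Then the coefficient of every edge is at least
$$\kappa\,\frac\ell k(y_u+y_v)\,q(\ell)\chi_{uv}.$$
Indeed, for $\chi_{uv}\ge-1$ this follows from the two estimates above. For $\chi_{uv}<-1$, it follows from the estimate of the cut terms alone.

Summing over the edges and comparing with (4) gives $\mathbb E[Y]\gtrsim(\ell/k)q(\ell)t^2\cdot\mathrm{OPT}_\alpha$. The lemma follows from $t^2\asymp\ln\ell$. $\square$

**Lemma 3.** *The output $\mathcal C$ satisfies $D_\beta(\mathcal C)\ge Y/(2+\beta)$.*

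PROOF. The quantity $Y$ is a weighted sum of values $f_{2\beta}(S_{ij})$, with weights $|S_{ij}|/b_j\le1$. By (3), the weights sum to at most $\sum_j|V_j|/b_j\le B\ell/K_1\le\ell$. Hence the selected sets $C_1,\dots,C_h$ satisfy $\sum_if_{2\beta}(C_i)\ge Y$. If $h=0$, then $Y\le0$ and we are done.

Let $C_1$ be the discarded set. The cluster $C'$ of remaining vertices contains $C_1$, so $|C'|\ge|C_i|$ for all $i$. Since $w_{\rm cut}[C']\le\sum_{i\ge2}w_{\rm cut}[C_i]$, we have
$$f_\beta(C')\ge-\beta\sum_{i\ge2}\frac{w_{\rm cut}[C_i]}{|C_i|}.$$
Therefore $D_\beta(\mathcal C_1)\ge\sum_{i\ge2}f_{2\beta}(C_i)\ge Y-\lambda$. Proposition 1 now gives $Y\le D_\beta(\mathcal C_1)+(1+\beta)D_\beta(\mathcal C_0)$. $\square$

If $\ell\ge\ell_{\min}$, then $\gamma(\ell)\asymp\gamma(L)$, and Lemmas 2 and 3 give ratio $\Omega(\gamma(L)/k)$. Otherwise $L\lesssim1$, and Proposition 1 gives the same ratio. By (1), we arrive at the following result.

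**Theorem 1.** *For every fixed $\alpha>0$, Algorithm 1 is a randomized polynomial-time algorithm for Problem 1 with ratio $\Omega(\rho_\alpha(k,\beta))$, where the constant depends only on $\alpha$.*

## 4 HARDNESS OF APPROXIMATION

In this section, we show that Theorem 1 is optimal under SSEH. Measures, inner products, and norms of functions on a finite set refer to the uniform probability measure.

**Problem 2** ($\mathrm{SSE}(\eta,\delta)$). *Given a regular graph on a vertex set $U$, with symmetric random-walk matrix $P$, distinguish the following cases.*

- *YES: some $S\subseteq U$ of measure $\delta$ has $\langle\mathbf 1_S,P\mathbf 1_S\rangle\ge(1-\eta)\delta$.*
- *NO: every $S\subseteq U$ of measure $\delta$ has $\langle\mathbf 1_S,P\mathbf 1_S\rangle\le\eta\delta$.*

SSEH [19] states that for every $\eta>0$, there is $\delta>0$ such that $\mathrm{SSE}(\eta,\delta)$ is NP-hard. We may assume that $\eta<1$ and that $\delta|U|$ is an integer at least $2$.

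**Lemma 4.** *If a NO instance exists, then $\delta\le2\eta$. In a NO instance, for every $K\ge1$, every set $A$ of measure at most $K\delta$ satisfies $\|P\mathbf 1_A\|_2^2\le9K^2\eta^{1/3}\delta$.*

PROOF. We first show that
$$\langle\mathbf 1_A,P\mathbf 1_A\rangle\le2K^2\eta\delta.\tag5$$
If $A$ has measure at most $\delta$, enlarge it to measure $\delta$. Otherwise, take a random subset of $A$ of measure $\delta$; it contains each pair of vertices of $A$ with probability at least $1/(2K^2)$. This proves (5). Taking $A=U$ and $K=1/\delta$ gives $\delta\le2\eta$.

The set $A'=\{P\mathbf 1_A>\eta^{1/3}\}$ has measure at most $K\eta^{-1/3}\delta$. Applying (5) to $A\cup A'$, we obtain
$$\|P\mathbf 1_A\|_2^2\le\eta^{1/3}K\delta+\langle\mathbf 1_{A'},P\mathbf 1_A\rangle\le\eta^{1/3}K\delta+8K^2\eta^{1/3}\delta.\qquad\square$$

For $m\in(0,1)$ and $u\in(-1,1)$, put $a=\Phi^{-1}(m)$ and $I(m)=\varphi(a)$. Let $\Gamma_u(m)$ be the probability that two standard normal variables with correlation $u$ are both at most $a$. We set $\Gamma_u(0)=0$ and $\Gamma_u(1)=1$. The standard differentiation formulas are
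$$\partial_u\Gamma_u(m)=\frac{e^{-a^2/(1+u)}}{2\pi\sqrt{1-u^2}},\qquad\partial_m\Gamma_u(m)=2\Phi\left(a\sqrt{\frac{1-u}{1+u}}\right).\tag6$$
Thus $\Gamma_u(m)$ is increasing in $u$, and is convex and $2$-Lipschitz in $m$. Also, $\Gamma_0(m)=m^2$. Differentiating once more gives
$$\tfrac12I(m)^2\,\partial_m^2\Gamma_u(m)=(1-u)\,\partial_u\Gamma_u(m).\tag7$$

### 4.1 Reduction from Small-Set Expansion

Fix $k\ge2$, $c\in(0,1)$, and $\nu\in(0,1/4)$. In this subsection, asymptotic notation refers to $\eta\to0$ with these parameters fixed. All estimates are uniform over $\delta\le2\eta$ and over the instances.

Let $\Omega=U\times[k]$, and let $P$ act on $\Omega$ by moving the first component and preserving the second. Put
$$R=\lceil\nu/\delta\rceil,\qquad r=\lfloor cR\rfloor,\qquad N=|\Omega|^R.$$
Then $R\to\infty$, $R\delta\to\nu$, and $r/R\to c$. We sample a pair $(x,x')\in\Omega^R\times\Omega^R$ as follows.

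1. Draw $\omega_1,\dots,\omega_r\in\Omega$ independently and uniformly.
2. Independently draw $x_i\sim P(\omega_i,\cdot)$ for $i\le r$, and draw $x_i$ uniformly for $i>r$. Permute the coordinates of $x$ uniformly at random.
3. Generate $x'$ by an independent repetition of step 2, with the same $\omega_1,\dots,\omega_r$.

The matrix $W(x,x')=N\Pr[(x,x')]$ is symmetric and stochastic.

**Lemma 5.** *In a YES instance, for sufficiently small $\eta$, there are disjoint sets $C_1,\dots,C_k\subseteq\Omega^R$ of a common measure $m\in[\nu/(2k),2\nu/k]$ such that $\langle\mathbf 1_{C_i},W\mathbf 1_{C_i}\rangle\ge(c-3\nu)m$ for all $i$.*

PROOF. Let $S$ be the set in the YES case. Let $C_i$ consist of the tuples that have exactly one coordinate in $S\times[k]$ and have that coordinate in $S\times\{i\}$. Then $m=R\delta(1-\delta)^{R-1}/k$, which lies in the stated interval. These sets are invariant under permutations, so we may ignore the permutation in step 2.

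For $j\le r$, the Cauchy–Schwarz inequality gives
$$\Pr\big[x_j,x'_j\in S\times\{i\}\big]=\frac{\|P\mathbf 1_S\|_2^2}k\ge\frac{(1-\eta)^2\delta}k.$$
Independently, all other coordinates of both tuples avoid $S\times[k]$ with probability at least $1-2R\delta$. The resulting events are disjoint for different $j$. Since $m\le R\delta/k$, we obtain
$$\Pr[x,x'\in C_i]\ge\frac rR(1-\eta)^2(1-2R\delta)\,m\ge(c-3\nu)m.\qquad\square$$

The next lemma is the core of the lower bound. We use the following result of Goldstein [10]. If $\xi_1,\xi_2,\dots$ are finitely many independent mean-zero variables whose sum $Z$ has variance $\sigma^2>0$, then $Z$ can be coupled with $Z'\sim\mathcal N(0,\sigma^2)$ so that
$$\mathbb E|Z-Z'|\le\sigma^{-2}\sum_i\mathbb E|\xi_i|^3.\tag8$$

**Lemma 6.** *In a NO instance, $\langle F,WF\rangle\le\Gamma_c(\mathbb EF)+o(1)$, uniformly over all $F:\Omega^R\to[0,1]$.*

PROOF. Averaging $F$ over coordinate permutations changes neither side. We thus assume that $F$ is symmetric and ignore the permutation in step 2. Replacing $F$ by $\varepsilon+(1-2\varepsilon)F$ changes each side by at most $2\varepsilon$. It therefore suffices to treat $F$ with values in $[\varepsilon,1-\varepsilon]$, for each fixed $\varepsilon>0$.

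Consider the martingale $M_j=\mathbb E[F(x)\mid\omega_1,\dots,\omega_j]$. We have $M_0=\mathbb EF$ and $\mathbb E[M_r^2]=\langle F,WF\rangle$. Fix $j<r$ and condition on $\omega_1,\dots,\omega_j$. We claim that $\Delta=M_{j+1}-M_j$ satisfies
$$\mathbb E[\Delta^2]\le\frac{I(M_j)^2+o(1)}{R-j},\qquad\mathbb E|\Delta|^3=o(1/R),\tag9$$
uniformly over $j$ and the conditioning.

*Proof of (9).* Put $R'=R-j\ge(1-c)R$. Under the conditioning, $x_{j+1},\dots,x_R$ are independent and uniform. Let $\tilde F$ be the conditional expectation of $F(x)$ given these variables. It is a symmetric function of them, takes values in $[0,1]$, and has mean $M_j$. Define
$$h(\omega)=\mathbb E[\tilde F\mid x_{j+1}=\omega]-M_j.$$
Then $|h|\le1$, $\mathbb Eh=0$, and $\Delta=(Ph)(\omega_{j+1})$. By symmetry, every $g:\Omega\to\mathbb R$ satisfies
$$R'\langle h,g\rangle=\mathbb E\Big[\tilde F\sum_{i>j}\big(g(x_i)-\mathbb Eg\big)\Big].\tag{10}$$
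Taking $g=h$ and applying the Cauchy–Schwarz inequality gives $\|h\|_2^2\le1/R'$.

Put $\tau=\eta^{1/24}$. Write $h=h_1+h_2$, where $h_1=h\cdot\mathbf 1[|h|\le\tau]$. The support of $h_2$ has measure at most $1/(\tau^2R')$. Its projection $A$ onto $U$ therefore has measure at most $k/(\tau^2R')=O(\delta/\tau^2)$. Since $|Ph_2|\le P\mathbf 1_{A\times[k]}\le1$, Lemma 4 gives
$$\|Ph_2\|_3^3\le\|Ph_2\|_2^2=O(\eta^{1/3}\tau^{-4}\delta)=o(1/R).\tag{11}$$

Now take $g=h_1$ in (10), and put $b=\sqrt{R'}\,\|h_1\|_2$. The left-hand side equals $b^2$. The sum $Z$ on the right has variance $\sigma^2\le b^2$, and its summands are bounded by $2\tau$ in absolute value. By (8), it can be coupled with $Z'\sim\mathcal N(0,\sigma^2)$ so that $\mathbb E|Z-Z'|\le2\tau$; this is trivial if $\sigma=0$.

Among $[0,1]$-valued variables with mean $M_j$, the expected product with $Z'$ is maximized by the indicator of an upper tail of $Z'$. The maximum equals $\sigma I(M_j)$. Hence
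$$b^2\le b\,I(M_j)+2\tau,\qquad\text{and so}\qquad b\le I(M_j)+\sqrt{2\tau}.$$
In addition, $\|h_1\|_3^3\le\tau/R'$. The operator $P$ is a contraction in every $L^s$-norm with $s\geq1$. Combining these bounds with (11) by the triangle inequality proves (9).

*Comparison with the Gaussian bound.* Define
$$\Psi(s,m)=\Gamma_{(c-s)/(1-s)}(m)\qquad\text{on }[0,c]\times[\varepsilon,1-\varepsilon].$$
This function is smooth on a compact rectangle and convex in $m$. It satisfies $\Psi(0,m)=\Gamma_c(m)$ and $\Psi(s,m)\ge m^2$. For $u=(c-s)/(1-s)$, we have $du/ds=-(1-u)/(1-s)$. Thus (7) gives
$$\partial_s\Psi+\frac{I(m)^2}{2(1-s)}\,\partial_m^2\Psi=0.$$
We expand $\Psi$ at $(j/R,M_j)$ and use $\mathbb E\Delta=0$ and (9). Still conditioning on $\omega_1,\dots,\omega_j$, we obtain
$$\begin{aligned}\mathbb E\,\Psi\Big(\frac{j+1}R,M_{j+1}\Big)-\Psi\Big(\frac jR,M_j\Big)&=\frac{\partial_s\Psi}R+\frac{\partial_m^2\Psi}2\,\mathbb E[\Delta^2]+O\Big(\frac1{R^2}+\frac{\mathbb E|\Delta|}R+\mathbb E|\Delta|^3\Big)\\&\le o(1/R).\end{aligned}$$
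Taking expectations and summing over $j<r$ yields
$$\mathbb E[M_r^2]\le\mathbb E\,\Psi(r/R,M_r)\le\Gamma_c(\mathbb EF)+o(1).\qquad\square$$

It remains to turn $W$ into a simple graph. For a nonempty vertex set $S$ of a graph $H$, write $\mu(S)=|S|/|V(H)|$ and $\bar d(S)=2w_{\rm in}[S]/|S|$.

**Theorem 2.** *Let $k\ge2$, $c\in(0,1)$, $\nu\in(0,1/4)$, and $\varepsilon>0$. For all sufficiently small $\eta$ and every fixed $\delta\le2\eta$, there is a polynomial-time map from instances of $\mathrm{SSE}(\eta,\delta)$ to simple graphs $H$ with the following properties. All edges of $H$ have the same weight, and all weighted degrees lie in $[1-\varepsilon,1]$.*

- *In the YES case, there are disjoint sets $C_1,\dots,C_k$ with $\mu(C_i)\in[\nu/(2k),2\nu/k]$ and $\bar d(C_i)\ge c-4\nu$.*
- *In the NO case, every nonempty $S$ satisfies $\bar d(S)\le\big(\Gamma_c(\mu(S))+\varepsilon\big)/\mu(S)$.*

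PROOF. Choose a prime $Q\in[N^2,2N^2]$, and let $V(H)=\Omega^R\times\mathbb F_Q^2$. Join distinct vertices $(x,a,b)$ and $(x',a',b')$ by an edge of weight $Q^{-2}$ if
$$b+b'-aa'\in\{0,1,\dots,\lfloor QW(x,x')\rfloor-1\}.$$
Since $R$ is a constant, the construction takes polynomial time. Every weighted degree lies in $[1-N/Q-Q^{-2},1]$.

For $z\in\mathbb F_Q$, let $B_z$ be the symmetric $0$–$1$ matrix on $\mathbb F_Q^2$ defined by $b+b'-aa'=z$. Its rows have $Q$ ones. Two distinct rows share one position containing a one if their first components differ, and none otherwise. Hence the eigenvalues of $B_z^2$ orthogonal to the all-ones vector are $0$ and $Q$. With $J$ the all-ones matrix, we get $\|B_z-J/Q\|\le\sqrt Q$ in operator norm.

Before loops are removed, the $(x,x')$ block of the unweighted adjacency matrix is therefore within $Q^{3/2}W(x,x')+Q$ of $W(x,x')J$. Summing over a row of blocks, the weighted adjacency matrix of $H$ is within
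$$Q^{-1/2}+N/Q+Q^{-2}\le3/N$$
of $W\otimes J/Q^2$ in operator norm. Let $F_S(x)$ be the fraction of $\{x\}\times\mathbb F_Q^2$ contained in $S$. Then $\mathbb EF_S=\mu(S)$ and
$$\left|\bar d(S)-\frac{\langle F_S,WF_S\rangle}{\mu(S)}\right|\le\frac3N=o(1).$$
The two cases now follow from Lemmas 5 and 6. $\square$

### 4.2 Lower Bound for Problem 1

We apply Theorem 2 with a correlation slightly larger than $p$. The following estimate controls the NO case.

**Lemma 7.** *There is a constant $A>0$, depending only on $\alpha$, with the following property. Let $\ell\ge\ell_{\min}$, $c=p+t^{-2}$, and $\psi(m)=\Gamma_c(m)/m$. Then $\psi$ is nondecreasing, $\psi(m)\to0$ as $m\to0$, and*
$$\psi(m)\le A\,q(\ell)\max\{1,\ell m\}\qquad(\forall m\in(0,1]).$$

PROOF. Monotonicity follows from the convexity of $\Gamma_c$ and $\Gamma_c(0)=0$. We have $c\le(1+p)/2$, and
$$\frac1{1+u}\ge\frac1{1+c}+\frac{c-u}4\qquad(0\le u\le c).$$
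Integrating the first formula in (6) from $0$ to $c$ therefore gives
$$\Gamma_c(\Phi(-s))\lesssim s^{-2}e^{-s^2/(1+c)}\qquad(s\ge1).$$
This implies $\psi(m)\to0$. Together with (2) and $t^2(c-p)=1$, it also implies $\psi(1/\ell)\lesssim q(\ell)$, which settles the case $m\le1/\ell$.

For $m=\Phi(-s)$ with $1\le s\le t$, it gives
$$\frac{\psi(m)}m\lesssim e^{s^2c/(1+c)}\le e^{t^2c/(1+c)}\lesssim\ell q(\ell).$$
Finally, for $m>\Phi(-1)$, we have $\psi(m)/m\le1/m\lesssim1\le\ell q(\ell)$. $\square$

Theorem 2 says nothing useful about sets of very small measure, and such sets may contribute substantially to $D_\beta$. We deal with them by a standard device: whenever the algorithm returns a tiny dense cluster, we delete it and run the algorithm again.

**Theorem 3.** *Assume SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every $\alpha>0$, there is a constant $C_\alpha$ such that, for every fixed $k\ge2$ and $\beta\in[0,\alpha]$, no randomized polynomial-time algorithm for Problem 1 has ratio $C_\alpha\,\rho_\alpha(k,\beta)$, even on unweighted graphs. For deterministic algorithms, SSEH and $\mathrm P\ne\mathrm{NP}$ suffice.*

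PROOF. *Parameters.* Put $\ell=KL$ and $q=q(\ell)$, where $K\ge1$ depends only on $\alpha$. By (1), we can choose $K$ so that $\ell\ge\ell_{\min}$ and
$$2Aq\le\min\{1/4,\beta/2\}\qquad\text{if }L<k.\tag{12}$$
Let $c=p+t^{-2}$ and $\nu=1/(10t^2)$. Choose $\zeta_1\in(0,1)$ with $\psi(\zeta_1)\le1/(2k)$, and set
$$\zeta=\min\left\{\frac{\zeta_1}4,\frac{\nu^2}{4k}\right\},\qquad\varepsilon=\min\left\{\nu,\frac\zeta{2k},Aq\zeta\right\},\qquad D^*=(2A+1)\ell q.$$
Take $\eta$ small enough for Theorem 2, and take $\delta$ from SSEH. By Lemma 4, we may assume $\delta\le2\eta$, since the problem is otherwise trivial. Let $H$ be the resulting graph. It is unweighted up to scaling.

We consider the graphs $H-T$ for vertex sets $T$ with $\mu(T)<\zeta$. The measure $\mu$ always refers to $H$, and $\bar d(S)$ is the same in $H$ and $H-T$. Call $S$ *exceptional* if $\mu(S)<\zeta$ and $\bar d(S)>1/k$.

*Claim 1. In the YES case, $\mathrm{OPT}_\alpha(H-T)\ge k/(8t^2)$.*

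All degrees are at most $1$, so $f_\alpha(S)\ge(\frac12+\alpha)(\bar d(S)-p)$ in $H-T$. Use the clusters $C_i\setminus T$ for $i<k$, and one cluster $C'$ containing the remaining vertices. We have
$$\bar d(C_i\setminus T)\ge c-4\nu-\frac{2\zeta}{\mu(C_i)}\ge c-5\nu=p+\frac1{2t^2}.$$
Thus each of the first $k-1$ clusters has value at least $1/(4t^2)$. The complement of $C'$ in $H$ has measure at most $3\nu$. Hence $\bar d(C')\ge1-\varepsilon-6\nu\ge p$, and $f_\alpha(C')\ge0$. This proves the claim.

*Claim 2. In the NO case, every partition $\mathcal C$ of $H-T$ with at most $k$ clusters, none of them exceptional, satisfies $D_\beta(\mathcal C)\le D^*$.*

Theorem 2 gives
$$\bar d(S)\le\psi(\mu(S))+\varepsilon/\zeta\qquad\text{whenever }\mu(S)\ge\zeta.\tag{13}$$
We always have $f_\beta(S)\le\bar d(S)/2$. We divide the clusters into three groups.

- Suppose that $\mu(S)\le\zeta_1$. Then $\bar d(S)\le1/k$, either because $S$ is not exceptional or by (13). These clusters contribute at most $1/2$ in total.
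- Suppose that $\mu(S)>\max\{\zeta_1,1/\ell\}$. Then $\bar d(S)\le2Aq\ell\mu(S)$ by (13) and Lemma 7. These clusters contribute at most $A\ell q$ in total.
- Suppose that $\zeta_1<\mu(S)\le1/\ell$. Then $\bar d(S)\le2Aq$. If $L=k$, there are at most $k\le\ell$ such clusters, and they contribute at most $A\ell q$. If $L<k$, then (12) shows that the average cut of $S$ in $H-T$ is at least $1-\varepsilon-\bar d(S)-|T|/|S|\ge1/4$. Hence $f_\beta(S)\le\beta/4-\beta/4=0$.

The total is at most $1/2+2A\ell q\le D^*$, which proves the claim.

*Deciding $\mathrm{SSE}(\eta,\delta)$.* Suppose that a deterministic algorithm has ratio at least $16t^2D^*/k$. Starting from $T=\emptyset$, repeat the following steps while $\mu(T)<\zeta$.

1. Run the algorithm on $H-T$. If its output has $D_\beta\le D^*$, answer NO.
2. Otherwise, if the output has an exceptional cluster, add that cluster to $T$. If it has none, answer YES.

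If the loop ends, answer YES. There are at most $|V(H)|$ iterations.

In the YES case, Claim 1 shows that every output has value at least $2D^*$, so the answer is YES. In the NO case, Claim 2 shows that step 2 never answers YES. Nor can the loop end. If it did, $T$ would be a disjoint union of exceptional sets with $\zeta\le\mu(T)<2\zeta\le\zeta_1$. Then $\bar d(T)>1/k$, contrary to (13). Hence the answer is NO.

For a randomized algorithm, note that $D_\beta\le k/2$ always holds. An expected value of at least $2D^*$ thus implies $D_\beta>D^*$ with probability at least $2D^*/k$, a positive constant. Taking the best of $O(\log|V(H)|)$ runs in each iteration gives a bounded-error procedure.

Finally, (1) and (2) give
$$\frac{16t^2D^*}k\asymp\frac{\gamma(\ell)}k\asymp\frac{\gamma(L)}k\asymp\rho_\alpha(k,\beta).\qquad\square$$

## 5 CONCLUSION

In this study, we have examined how the guarantee of Miyauchi and Kakimura for global community detection improves when the cut penalty is relaxed. For every fixed $\alpha>0$, the ratio $\Omega(\rho_\alpha(k,\beta))$ is achievable in randomized polynomial time. It is optimal up to a constant factor under SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For the modularity density, under the same assumptions, gaining a large factor $g$ over $1/k$ requires a penalty of $O(g^{-1/2})$, and the largest possible gain has order $(k\ln k)^{2/3}$. We have not determined the leading constants, and we leave open whether the lower bound holds without SSEH.
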